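# Turkeys without Calendars

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computable Bayesian who guesses whichever bit she finds more likely than not can mimic any computable method of extrapolation. We ask how much of this power survives if she believes in the uniformity of nature, in the sense that her prior is stationary. If success means eventually making no mistakes, much is lost: she can succeed only on an effectively meagre class. If success means making mistakes ever more rarely, nothing is lost: a single computable, stationary, mixing prior succeeds on every computable sequence, and its mistakes on each sequence can be made to accumulate as slowly as any given unbounded, non-decreasing computable function. But in the worst case stationarity exacts a toll. Any stationary prior that succeeds in this second sense makes at least a constant multiple of $\log\log n$ false predictions on some string of $n$ bits. That rate can be attained, up to a factor of arbitrarily slow computable growth.

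## 1. Introduction

Imagine a Bayesian who is shown a binary data stream and who, before each bit appears, announces whichever value she considers the more likely (keeping silent if she considers them equally likely). Suppose that the stream is computable and that her prior is too. Belot (forthcoming) has shown that she need be at no disadvantage: whatever a Turing machine can do by way of guessing next bits, some computable prior does as well. In particular, by a theorem of Podnieks (1975), she can be a *universal weak learner*. That is, on each computable stream she falls silent only finitely often and her proportion of mistakes tends to zero.

Belot's priors are assembled one conditional probability at a time and need not respect any symmetry. But Bayesian accounts of induction traditionally begin from a symmetry, which expresses the expectation that the future will resemble the past. The most familiar, exchangeability, is far too strong for present purposes (see Example 1). Its natural weakening is *stationarity*: the prior probability of seeing a pattern does not depend on the date at which the pattern is to begin.[1] A stationary agent may believe in correlations of any complexity, but she attaches no significance to the calendar. What does this commitment cost her?

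The answer has three parts.

First, Belot's mimicry theorem fails for stationary priors. The computable sequences on which a computable stationary prior eventually always guesses right form an effectively meagre class (Proposition 2).

Second, stationary universal weak learners exist, but they pay a price that can be determined almost exactly. Without stationarity, the worst-case number of false predictions in $n$ rounds can grow as slowly as we like. With it, this number is at least of order $\log\log n$, even if the prior is not computable (Proposition 3). And $\log\log n$ is attainable up to an arbitrarily slowly growing factor (Proposition 6).

Third, this price disappears if we consider one data stream at a time. By that standard a stationary prior can match the best rates available to any machine (Proposition 8).

The priors in both positive results are mixing, and hence ergodic. So they are not mixtures of rival stationary chance hypotheses. Each describes a single process, in which a fair coin is very occasionally overruled.

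To my knowledge the question has not been raised before. Apart from the results of Podnieks and Belot, the closest work is that of Ryabko and Ryabko (2015). They show that each individual sequence is predicted, in the sense of average logarithmic loss, by a stationary ergodic measure tailored to it. Here one computable measure must serve for all computable sequences, which for logarithmic loss is ruled out by the diagonal argument of Putnam (1963).[2]

[1] On symmetry and induction, see Diaconis and Skyrms (2018).

[2] Total computable forecasters can handle large subclasses, such as the primitive recursive sequences (Leshem 2026). There is also an extensive literature in which the *source* is stationary and the predictor is unconstrained; see, e.g., Györfi, Lugosi, and Morvai (1999). Our situation is the reverse.

## 2. Framework

### 2.1 *Strings*

Strings are finite, sequences are one-way infinite, and both are binary. We write $x(i)$ for the $i$th bit of $x$, $x[i,j]$ for $x(i)\ldots x(j)$, $x{\restriction}n$ for $x[1,n]$, and $|x|$ for the length of $x$. The opposite of a bit $b$ is $\bar b$. A number $r\geq 1$ is a *period* of $x$ if $x(i)=x(i+r)$ whenever both sides are defined. If two occurrences of a string begin $r$ places apart, then $r$ is a period of that string. Logarithms are to base two.

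Fix a standard enumeration of Turing machines, with indices $e\ge 0$. Let $T_e$ be the longest string, or the sequence, whose successive bits machine $e$ gives on inputs $1,2,\ldots$. An *order* is a computable, non-decreasing, unbounded function from positive integers to positive integers.

In the Banach–Mazur game for a class $\mathcal A$ of computable sequences, two players build a sequence by alternately appending non-empty strings. The class is *effectively meagre* if the second player has a computable strategy that always keeps the result out of $\mathcal A$.

### 2.2 *Priors and Predictions*

For a probability measure $\mu$ on sequences, $\mu(\sigma)$ is the probability of beginning with $\sigma$. We call $\mu$ a *prior* if $\mu(\sigma)>0$ for all $\sigma$, and *computable* if $\mu(\sigma)$ can be computed from $\sigma$ to any desired accuracy. Put
$$D(\sigma):=\mu(\sigma1)-\mu(\sigma0).$$
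We say that a real number *favours* 1 if it is positive and favours 0 if it is negative. On $\sigma$, the prior *predicts* the bit favoured by $D(\sigma)$, and is *silent* if $D(\sigma)=0$.

**Definition 1.** A prior $\mu$ makes a *mistake* on $S$ at $n$ if it predicts $\overline{S(n)}$ on $S{\restriction}(n-1)$. We write $E(S,n)$ for the number of its mistakes on $S$ at positions up to $n$, and $W(n)$ for the maximum of $E(S,n)$ over all $S$.

**Definition 2.** Suppose that $\mu$ is silent on only finitely many initial segments of $S$. Then $\mu$ *learns* $S$ if $E(S,n)$ is bounded and *weakly learns* $S$ if $E(S,n)/n\to0$. A *universal weak learner* weakly learns every computable sequence.

For computable priors these are Belot's notions of diffident learning and diffident weak learning. His Proposition 11 states that for every partial computable function from strings to bits, some computable prior predicts the value of the function where it is defined and is silent elsewhere. This gives us a benchmark.

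**Proposition 1** (after Podnieks and Belot). For each order $h$ there is a computable prior that is silent only finitely often on each computable sequence and satisfies $W(n)\leq h(n)$.

*Proof.* To guess the $n$th bit, run the machines with indices below $h(n)$ in parallel until one of them reproduces the data and supplies a further bit. Each mistake discredits one of these machines for good. On a computable sequence, the search succeeds for all large $n$. Now apply Belot's result. □

### 2.3 *Stationarity*

**Definition 3.** A prior is *stationary* if $\mu(\sigma)=\mu(0\sigma)+\mu(1\sigma)$ for every $\sigma$. It is *mixing* if, in addition, $\sum_{|\alpha|=n}\mu(\sigma\alpha\tau)\to\mu(\sigma)\mu(\tau)$ for all $\sigma$ and $\tau$.

For a stationary prior we have
$$D(\sigma)=D(0\sigma)+D(1\sigma).\tag{1}$$
So its predictions on different data sets cannot be chosen independently.

**Example 1.** An exchangeable prior is stationary, and its predictions depend only on how many 0's and 1's have been seen. The sequences $(01)^\omega$ and $(10)^\omega$ agree in these counts after any even number of bits, and then disagree about the next bit. So no exchangeable prior weakly learns both.

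## 3. Learning *Simpliciter*

**Proposition 2.** The class of computable sequences learned by a computable stationary prior $\mu$ is effectively meagre.

*Proof.* Suppose first that every string has an extension on which $\mu$ is not silent. Then in each round the second player can search for such an extension of the current position, play up to it, and append the bit that $\mu$ does not predict. This forces infinitely many mistakes.

Otherwise $\mu$ is silent on all extensions of some non-empty $\sigma$, so that $\mu(\sigma\beta)=2^{-|\beta|}\mu(\sigma)$ for all $\beta$. Stationarity gives $\mu(\alpha\sigma\beta)\leq\mu(\sigma\beta)$. So for each $\alpha$, the restriction of $\mu$ to the sequences beginning with $\alpha\sigma$ is absolutely continuous with respect to Lebesgue measure $\lambda$.

Let $G$ be the set of sequences in which $\sigma$ occurs infinitely often. The restriction of $\mu$ to $G$ is then shift-invariant and absolutely continuous. Since $\lambda$ is ergodic, this restriction equals $c\lambda$ for some constant $c$. If $\tau$ contains $\sigma$, then by Poincaré recurrence $\mu$-almost every sequence beginning with $\tau$ lies in $G$, so $\mu(\tau)=c2^{-|\tau|}$. Hence $\mu$ is silent on every string containing $\sigma$, and the second player wins by always playing $\sigma$. □

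A sequence is *self-describing* if, for some $e$, it begins with $0^e1$ and equals $T_e$. Some computable prior learns all such sequences (Belot's Example 1 and Proposition 11). But they do not form an effectively meagre class (Fortnow *et al.* 1998).

**Corollary 1.** No computable stationary prior learns every self-describing sequence.

## 4. An Unavoidable Toll

Suppose that a stationary prior correctly predicts some bit. Delete its data one bit at a time, oldest first. If the prediction persists, then it will be wrong on many shorter data sets that end differently. If the prediction lapses, then by (1) the opposite prediction is made on a neighbouring data set. We build a sequence on which this dilemma recurs at many scales.

Let $u_1=0000$. Given $u_k$, of length $N_k$, let $u_k^{(t)}$ be the result of flipping its $t$th bit, and put
$$u_{k+1}:=u_k\,u_k^{(1)}\,u_k\,u_k^{(2)}\cdots u_k\,u_k^{(N_k)}.$$
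So $u_{k+1}$ consists of $2N_k$ *blocks*, and $N_{k+1}=2N_k^2$. Let $U$ be the computable sequence that extends every $u_k$.

**Proposition 3.** If a stationary prior, computable or not, weakly learns $U$, then
$$W(n)\geq\tfrac1{128}\log\log n-O(1).$$

*Proof.* Call a string $y$ *bad* if the prior makes a mistake at position $|y|$ either on $y$ or on the result of flipping the first bit of $y$. At most $2W(N_k)$ occurrences of bad strings begin at any one place in $u_k$. So $u_k$ contains at most $2N_kW(N_k)$ such occurrences. Let $B_{j,k}$ count those whose length lies in $(N_j/4,N_j]$. These intervals are disjoint for distinct $j$.

Write $u=u_j$ and $N=N_j$. For all $j$ from some $j_0$ onwards, there are at least $N/4$ positions $t\in(N/2,N]$ such that the prior predicts $u(t)$ on $u[1,t-1]$. Fix such a $t$. There are two cases.

(i) The prior predicts $u(t)$ on $u[p+1,t-1]$ whenever $0\leq p<N/4$. Then the $N/4$ strings $u^{(t)}[p+1,t]$ are bad.

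(ii) There is a least $q$, with $1\leq q<N/4$, such that it does not predict $u(t)$ on $u[q+1,t-1]$. It does predict $u(t)$ on $u[q,t-1]$. So by (1) it predicts $\overline{u(t)}$ on $\overline{u(q)}\,u[q+1,t-1]$. Hence $u[q,t]$ is bad, and this string occurs in each of the $N$ unaltered blocks of $u_{j+1}$.

In either case at least $N/4$ of the occurrences counted by $B_{j,j+1}$ end at the $t$th place of a block. Summing over $t$ gives $B_{j,j+1}\geq N^2/16=N_{j+1}/32$.

For $k>j$, each occurrence counted by $B_{j,k}$ survives in all but at most $N_j$ blocks of $u_{k+1}$. So
$$\frac{B_{j,k+1}}{N_{k+1}}\geq\Big(1-\frac{N_j}{2N_k}\Big)\frac{B_{j,k}}{N_k}.$$
Since $\sum_{k>j}N_j/(2N_k)<1/2$, we have $B_{j,k}\geq N_k/64$ whenever $k>j\geq j_0$. Summing over $j$ gives $W(N_k)\geq(k-j_0)/128$.

Finally, $\log(2N_k)=3\cdot2^{k-1}$. So if $N_k\leq n<N_{k+1}$, then $k>\log\log n-2$, while $W(n)\ge W(N_k)$. □

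By contrast, the average of Lebesgue measure and the point mass at $U$ is a computable prior that learns $U$ and has $W(n)\leq1$.

## 5. Building Stationary Priors

### 5.1 *Motivation*

Suppose that some machine has just produced a string $x$ of length $t$, and that we would like to predict $x(t)$ on $x[1,t-1]$. The obvious stationary device is a coin that is fair except that it yields $x(t)$ in a certain rare context ending in $x[1,t-1]$. But this also tilts the prediction on every suffix of $x[1,t-1]$, however short. Infinitely many machines would then have a say about each data set.

So we add a second, equally rare context in which the coin yields $\overline{x(t)}$. The two effects cancel on the common suffixes of the two contexts. The following definition records the damage that such a pair can do.

### 5.2 *Rules*

**Definition 4.** A *rule* is a pair $(x,q)$, where $x$ is a string of some length $t$ and $1\leq q<t$. Its *reach* is $t-q$. It *misleads* a sequence $Y$ at $n$ if $n$ exceeds its reach and either

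(I) $Y{\restriction}n$ is a suffix of $x[1,t-1]\,\overline{x(t)}$, or

(II) $Y{\restriction}n=\overline{x(q)}\,x[q+1,t]$.

In case (I) we call $p:=t-n$ the *offset*. Then $0\leq p<q$, and $n$ is the first place at which $Y$ differs from $x[p+1,t]$. In case (II), $n$ exceeds the reach by exactly one.

Given a set $\mathcal R$ of rules, let $A(Y,n)$ be the number of positions up to $n$ at which some rule in $\mathcal R$ misleads $Y$. We say that $\mathcal R$ *covers* $S$ if for every large $t$ it contains a rule of the form $(S{\restriction}t,q)$. Let $S^*$ be the part of $S$ that follows its first 1, with $S^*=S$ if $S=0^\omega$.

**Proposition 4.** Let $\mathcal R$ be an infinite computably enumerable set of rules and let $g$ be an order. There is a computable mixing prior such that, for every sequence $S$:

a) $E(S,N)\leq A(S,N)+A(S^*,N)+2g(N)+1$ for all $N$;

b) if $\mathcal R$ covers $S$, then the prior is silent only finitely often on $S$.

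*Proof.* The prior will be the law of the bits emitted by a Markov chain with countably many states.[3]

*Step 1: the chain.* Enumerate $\mathcal R$ as $(x_s,q_s)$ for $s\geq1$, and let $t_s=|x_s|$. Put $m_0=0$. Computably choose integers $\ell_s$ and $m_s$ with
$$\ell_s\geq t_s,\qquad \ell_s>2m_{s-1},\qquad g(\ell_s)\geq s,\qquad m_s=\ell_s^2.$$
Then $m_s>\ell_s+1$, and at most $g(N)$ indices $s\ge1$ have $\ell_s\leq N$. Let $y_s$ and $y'_s$ be the strings
$$1\,x_s[1,t_s-1]\qquad\text{and}\qquad 1\,\overline{x_s(q_s)}\,x_s[q_s+1,t_s-1],$$
each padded on the left with 0's to length $\ell_s$.

Time is divided into *episodes*. A state is a pair $(s,w)$, where $s\geq0$ is the *level* of the current episode and $w$ is the string emitted so far during it. For $s\ge1$, the chain emits $x_s(t_s)$ in state $(s,y_s)$ and emits $\overline{x_s(t_s)}$ in state $(s,y_s')$. Call these states *forced*. In every other state it emits a fair bit.

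On emitting $b$ the chain moves from $(s,w)$ to $(s,wb)$, with one exception. If $b=1$ and $w$ ends in exactly $a$ 0's, where $a\geq m_s$, then the episode ends. The chain then moves to $(s',\varnothing)$, where $s'$ is the index with $a=2m_{s'}$ if there is one, and is 0 otherwise. We discard the states that cannot be reached from $(0,\varnothing)$.

*Step 2: the prior.* By the time an episode of level $i$ has produced $m_i$ consecutive 0's, all of its remaining bits are fair. So its final run of 0's has length $m_i+r$ with probability $2^{-r-1}$, for each $r\geq0$. The probability $K(i,s)$ that the next episode has level $s\geq1$ is therefore $2^{m_i-2m_s-1}$ if $i\leq s$, and is zero if $i>s$. Also $K(i,0)>0$.

Put $c_0=X_0=1$ and, for $s\geq1$,
$$X_s:=\prod_{i=1}^s(1-2^{-m_i-1})^{-1}\in[1,2],\qquad c_s:=2^{-2m_s-1}X_s.$$
Then $c_s2^{m_s}=X_s-X_{s-1}$, so $\sum_{i\leq s}c_i2^{m_i}=X_s$. Hence $\sum_ic_iK(i,s)=c_s$ for $s\geq1$. Since $\sum c_i$ is finite, the same equation follows for $s=0$.

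The mean duration $d_s$ of an episode of level $s$ is computable from $s$. We have $d_0=2$. For $s\ge1$, the mean waiting time for $m_s$ consecutive 0's from a fair coin is $2^{m_s+1}-2$, so
$$d_s\leq\ell_s+1+2^{m_s+1}\leq2^{m_s+2}.$$
Thus $c_sd_s\leq4\cdot2^{-m_s}$, and $Z:=\sum c_sd_s$ is finite and computable.

Let $P_s(w)$ be the probability that an episode of level $s$ visits $(s,w)$. Then
$$\pi(s,w):=c_sP_s(w)/Z$$
is a computable stationary probability distribution for the chain. The chain is irreducible, and it is aperiodic because $(0,\varnothing)$ can follow itself.

Run the chain in equilibrium, in two-sided time, and let $\mu$ be the law of the bits emitted from time zero onwards. It is computable and stationary. By the convergence theorem for Markov chains, it is mixing. It is a prior because any string of length at most $\ell_s$ can be emitted from $(s,\varnothing)$.

*Step 3: its predictions.* Only forced states contribute to $D(\sigma)$. Each contributes the probability that the chain is in that state and has just emitted $\sigma$, signed so as to favour the forced bit.

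Whenever the state is $(s,w)$ with $s\geq1$, the past ends in $10^{2m_s}1w$. So a forced state $(s,w)$ can contribute in only two ways. If $\sigma$ is a suffix of $0^{2m_s}1w$, it contributes $\pm\pi(s,w)=\pm c_s2^{-\ell_s}/Z$. Otherwise $\sigma$ must end in $10^{2m_s}1w$. Writing $\Delta(\sigma)/Z$ for the sum of the contributions of this second sort, we have
$$Z\cdot D(\sigma)=\sum_{s\geq1}c_s2^{-\ell_s}v_s(\sigma)+\Delta(\sigma).\tag{2}$$
Here $v_s(\sigma)=\pm1$ if $\sigma$ is a suffix of exactly one of $0^{2m_s}1y_s$ and $0^{2m_s}1y'_s$, and it favours the corresponding forced bit. Otherwise $v_s(\sigma)=0$.

Suppose that $\sigma$ contains at least two 1's, and let $m(\sigma)$ be the largest $a$ such that $10^a1$ occurs in $\sigma$. A *history* for $\sigma$ is a finite path of positive probability that emits $\sigma$. Its *entry level* $R$ is the level of the state reached on emitting the first 1 of $\sigma$. Call the history *exposed* if $m_R\leq m(\sigma)$. We need two facts.

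*Every history contributing to $\Delta(\sigma)$ is exposed.* Along such a history, some episode ends after the first 1 of $\sigma$. The first to do so has level $R$, and this requires a run of at least $m_R$ 0's between two 1's of $\sigma$.

*All exposed histories for $\sigma$ end in the same state.* Consider an occurrence of $10^{m(\sigma)}1$. Just before its last bit, the level is $R$, or 0, or some $s$ with $2m_s\leq m(\sigma)$. In each case that bit ends the episode. The new state depends only on $m(\sigma)$, and the later states are determined by $\sigma$.

In particular, at most one forced state contributes to $\Delta(\sigma)$.

*Step 4: mistakes.* If $S\neq0^\omega$, let it begin with $0^j1$. Suppose there is a mistake at $n\leq N$, and put $\sigma=S{\restriction}(n-1)$. Some term in (2) favours the wrong bit. There are three cases, of which only the last can arise when $S=0^\omega$.

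(i) The term is $\Delta(\sigma)$. Then no exposed history for $\sigma$ can go on to emit $S(n)$. So every history for a longer initial segment of $S$ has an entry level $R$ with $m_R>m(\sigma)$. Choose an exposed history for each such $n$. Their entry levels are then distinct, and each satisfies $m_R<N$. So there are at most $g(N)+1$ such $n$.

(ii) The term is the $s$th, and $|\sigma|>\ell_s$. Then $\sigma$ is $0^j1y_s$ or $0^j1y'_s$, so $n=j+\ell_s+2$. There are at most $g(N)$ such $n$.

(iii) The term is the $s$th, and $|\sigma|\leq\ell_s$. Then $\sigma$ is a suffix of exactly one of $y_s$ and $y'_s$, so $|\sigma|\geq t_s-q_s$. If $\sigma$ does not extend back to the 1 that we prefixed in defining that string, then rule $s$ misleads $S$ at $n$. If it does, then rule $s$ misleads $S^*$ at $n-j-1$. (The misleading is of type (I) for $y_s$ and of type (II) for $y'_s$.)

Adding the three counts gives (a).

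*Step 5: silences.* We must exclude accidental cancellation in (2). Suppose $\mathcal R$ covers $S$ and let $\sigma$ be a sufficiently long initial segment of $S$. Then $\sigma=x_s[1,t_s-1]$ for some $s$, so $v_s(\sigma)\neq0$.

A non-zero $i$th term in (2) has absolute value greater than $2^{-3m_i}$, while the later terms total at most $2\cdot4^{-m_{i+1}}<2^{-4m_i}$ in absolute value. So the first non-zero term dominates the series, and $D(\sigma)\neq0$ if $\Delta(\sigma)=0$.

Suppose then that $\Delta(\sigma)\neq0$, and write $\sigma=0^j1\tau$. We have $v_i(\sigma)\neq0$ only if $\ell_i\geq|\tau|$. So the series in (2) has absolute value at most $2\cdot4^{-|\tau|^2}$. Since $j$ is fixed by $S$, it suffices to show that
$$|\Delta(\sigma)|\geq2^{-5|\sigma|-4}.\tag{3}$$

Take a history contributing to $\Delta(\sigma)$, and let $(R,w)$ be its state after emitting $0^j1$. Then $m_R\leq|\sigma|$. Define a string $\alpha$ as follows.

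- If $R=0$, then $w=\varnothing$. Let $\alpha=0^a1$, where $a$ is whichever of $j$ and $j+1$ is odd.
- If $R>0$ and $|w|\leq\ell_R+j+3$, let $\alpha=0^{2m_R}1w$.
- Otherwise let $\alpha=0^{2m_R}1w'$, where $w'=w[1,\ell_R+1]\,10^j1$. Here $j<m_R$, since $w$ ends in $0^j1$ and the episode has not ended. As also $\ell_R+1<m_R$, emitting $w'$ does not end the episode. Both $w$ and $w'$ end in 1 and are longer than $\ell_R$, so the future emissions from $(R,w)$ and $(R,w')$ have the same law.

In each case $\alpha$ ends in $0^j1$ and $|\alpha|\leq4|\sigma|+4$. Moreover, starting from $(0,\varnothing)$, the chain can emit $\alpha$, thereby arriving at level $R$, and can then emit $\tau$. The last $|\sigma|$ steps of this path form an exposed history for $\sigma$, so the path ends in the forced state that contributes to $\Delta(\sigma)$. Each step has probability at least $1/2$, and $Z\pi(0,\varnothing)=1$. This proves (3), and hence (b). □

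**Remark 1.** The proportion of forced bits is $\sum_{s\geq1}2c_s2^{-\ell_s}/Z$. By taking $\ell_1$ large we can make it as small as we like.

[3] Functions of such chains are a standard source of examples in prediction theory; see B. Ryabko (1988) and Ryabko and Ryabko (2015). Giving a computation less weight the later it halts is the device behind Belot's Proposition 11; compare Schmidhuber (2002).

## 6. Weak Learning

It remains to cover every computable sequence with rules that seldom mislead. This is a matter of choosing the numbers $q$ well.

### 6.1 *The Worst Case*

The scales in Proposition 3 grow by squaring. We now show that a stretch from $L$ to a fixed power of $L$ can always be covered at bounded cost.

**Proposition 5.** Let $L\geq2^{40}$ be a power of two, and let $w$ be a string of length $N$, where $L<N\leq L^{5/4}$. From $L$ and $w$ we can compute rules $(w{\restriction}t,q(t))$ for $L<t\leq N$, each of reach at least $L/2$, that together mislead any sequence at no more than six positions.

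*Proof.* Call a string *plain* if it has a period of at most $L/4$. Substrings of plain strings are plain. We use two further facts.

(F1) If $|\sigma|\geq L/2$, then $\sigma0$ and $\sigma1$ are not both plain. For if they had periods $r,r'\leq L/4$ and length $n$, we would have $0=\sigma(n-r)=\sigma(n-r-r')=\sigma(n-r')=1$.

(F2) A string that is not plain occurs at most $4N/L$ times in $w$. For its length exceeds $L/4$, as does the distance between the starting points of any two occurrences.

Call $\sigma$ a *fork* if both $\sigma0$ and $\sigma1$ occur in $w$.[4] Suffixes of forks are forks. Let $f(i)$ be the number of distinct substrings of $w$ of length $i$. All but at most one of them extend to the right within $w$, so there are at most $f(i+1)-f(i)+1$ forks of length $i$. Summing over $L/2\leq i<L$ gives at most $N+L/2$ forks. So we can fix $\ell\in[L/2,L)$ for which there are at most $3N/L$ forks of length $\ell$.

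*Critical positions.* Call $t\leq N$ *critical* if $w[1,t-1]$ ends in a fork $\sigma$ such that $|\sigma|\geq\ell$ and $\sigma w(t)$ is not plain. We count critical positions according to the shortest such $\sigma$. By (F2), at most $2(3N/L)(4N/L)=24(N/L)^2$ of them have $|\sigma|=\ell$.

Suppose instead that $|\sigma|>\ell$, and let $\theta$ consist of the last $\ell$ bits of $\sigma$. By minimality, every proper suffix of $\sigma w(t)$ is plain, including $\theta w(t)$. By (F1), $\theta\,\overline{w(t)}$ is not plain. Since $\sigma$ is a fork, an occurrence of $\sigma\,\overline{w(t)}$ ends at some $t'$, and this $t'$ is one of the critical positions already counted.

Now $t'$ determines the string $\sigma w(t)$: it is the shortest suffix of $w[1,t'-1]\,\overline{w(t')}$ that is not plain. So by (F2), each $t'$ accounts for at most $4N/L$ positions $t$. The total number of critical positions is therefore at most
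$$120(N/L)^3\leq120L^{3/4}\leq M:=L/8.$$

*The rules.* Let $J\leq N$ be greatest such that $w[M+1,J]$ has a period of at most $M$, and fix such a period $r$. Let $t_1<t_2<\cdots$ be the critical positions that exceed both $J$ and $L$. Put $q(t_i)=i$, so that $q(t_i)\leq M$ and the reach $t_i-i$ is at least $\max(J,L)$. For every other $t\in(L,N]$ put $q(t)=t-\ell$, and call the resulting rule *ordinary*. Fix a sequence $Y$.

Ordinary rules mislead in way (II) only at $\ell+1$. This is one position.

Suppose that an ordinary rule with $t\leq J$ misleads $Y$ at $n$ in way (I). Then $n>\ell\geq4M$, the string $Y[M+1,n-1]$ has period $r$, and
$$Y(n)\neq w(t)=w(t-r)=Y(n-r).$$
So $n$ is the least $i>M+r$ with $Y(i)\neq Y(i-r)$. This is one more position.

Suppose that ordinary rules with $t,t'>J$ mislead $Y$ in way (I) at $n<n'$, respectively. Put $\sigma=Y{\restriction}(n-1)$. The string $\sigma w(t)$ occurs in $w$. So does $\sigma\,\overline{w(t)}=Y{\restriction}n$, as it is an initial segment of $Y{\restriction}(n'-1)$. Thus $\sigma$ is a fork of length at least $\ell$. Since $t$ is not critical, $\sigma w(t)$ is plain. So $\sigma$ is plain while, by (F1), $Y{\restriction}n$ is not. This determines $n$. Hence these rules mislead in way (I) at no more than two positions.

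For the remaining rules, observe that the strings $w[p+1,p+J]$ with $0\leq p\leq\min(M,N-J)$ are distinct. If those for $p<p'$ coincided, then $w[p+1,p'+J]$ would have period $p'-p\leq M$. So would its substring $w[M+1,J+1]$, contrary to the choice of $J$.

If the rule for $t_i$ misleads $Y$ in way (I) with offset $p$, then $p<M$ and $Y{\restriction}J=w[p+1,p+J]$. This determines $p$, and hence the position. If it misleads in way (II), then $Y[2,J+1]=w[i+1,i+J]$. This determines $i$, and hence the position. These two positions bring the total to six. □

**Proposition 6.** For each order $h$ there is a computable mixing prior that is a universal weak learner and satisfies $W(n)\leq h(n)\log\log n$ for all large $n$.

*Proof.* We may assume $h(n)\leq\lceil\sqrt n\rceil$. Let $g=\lfloor\sqrt h\rfloor$. Put $L_k=2^{a_k}$, where $a_1=40$ and $a_{k+1}=\lfloor5a_k/4\rfloor$. For each $k$ and each $e<g(L_k/2)$, wait for machine $e$ to produce $L_{k+1}$ bits. If it does, enumerate the rules that Proposition 5 provides for $L=L_k$ and $w=T_e{\restriction}L_{k+1}$.

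The resulting set covers every computable sequence. Rules from stage $k$ can mislead at a position up to $n$ only if $L_k<2n$. There are $O(\log\log n)$ such stages, each involving at most $g(n)$ machines. So $A(Y,n)=O(g(n)\log\log n)$, uniformly in $Y$. Now apply Proposition 4, and note that $g=o(h)$. □

### 6.2 *One Sequence at a Time*

Proposition 3 says that for each large $n$, some string of length $n$ suffers many mistakes. It leaves open the possibility of steering those mistakes towards different strings as $n$ grows, so that no one sequence is affected for long. We do this with the help of markers.[5]

**Proposition 7.** There is a computably enumerable set of triples $(e,q,z)$, called *markers*, such that:

a) for each marker, $q\geq1$ and $z=T_e[q+1,q+|z|]$;

b) if $T_e$ is infinite and not eventually periodic, then infinitely many markers have first entry $e$;

c) for each sequence $Y$, only finitely many markers have as their third entry an initial segment of $Y$.

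*Proof.* Let $e(1),e(2),\ldots$ be a computable list in which each index appears infinitely often. We dovetail searches numbered $c=1,2,\ldots$. Search $c$ runs through the pairs $(q,z)$ that satisfy (a) for $e(c)$. It stops when it finds a pair $(q_c,z_c)$ such that $z_c$ has no period below $2^{c+1}$ and does not begin with any $z_{c'}$, $c'<c$, found so far. The triple $(e(c),q_c,z_c)$ is then a marker. Note that $|z_c|\geq2^{c+1}$.

For (b), it suffices to show that search $c$ stops whenever $T=T_{e(c)}$ is infinite and not eventually periodic. Occurrences of $z_{c'}$ begin at least $2^{c'+1}$ places apart. So the places in $T$ at which some $z_{c'}$ with $c'<c$ begins have upper density at most $1/2$, counting all such $z_{c'}$ that are ever found. Choose $q\geq1$ such that $q+1$ is not one of these places. The tail of $T$ beginning there is not periodic. So its sufficiently long initial segments are acceptable whenever the search reaches them.

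For (c), suppose that $z_{c'}$ is an initial segment of $Y$. Any other $z_c$ that is an initial segment of $Y$ either is shorter than $z_{c'}$ or begins with it. The first alternative holds for only finitely many $c$. The second requires that $c<c'$ or that search $c$ stopped before search $c'$ did, and so also holds for only finitely many $c$. □

**Proposition 8.** For each order $h$ there is a computable mixing prior that is a universal weak learner and is such that, for every sequence $S$ (computable or not), $E(S,n)\leq h(n)$ for all large $n$.

*Proof.* We may again assume $h(n)\leq\lceil\sqrt n\rceil$. Let $g=\lfloor h^{1/3}\rfloor$. Choose a computable increasing sequence $L_1,L_2,\ldots$ with $L_k>2k$ and $g(L_k)\geq k$. For each $k$, each $e<k$, and each $t\in(2L_k,2L_{k+1}]$, wait for machine $e$ to produce $x=T_e{\restriction}t$. If it does, proceed as follows.

1. If $x[k+1,t]$ has a period of at most $k$, enumerate the rule $(x,t-L_k)$.
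2. Otherwise, consider the markers $(e,q,z)$ that are enumerated within $t$ steps and satisfy $q\leq k$ and $q+|z|\leq t$. If there are any, take the last to appear and enumerate the rule $(x,q)$.

These rules cover every computable sequence, and each marker is used only finitely often. Indeed, if $T_e$ is finite, then machine $e$ gives rise to only finitely many rules. If it is eventually periodic, then clause 1 applies for all large $t$. In the remaining case it has infinitely many markers, each of which is eligible for all large $t$. So a rule is enumerated for all large $t$, and each marker is eventually superseded.

Fix $Y$ and $N$. Rules from stage $k$ have reach at least $L_k$. So only stages $k\leq g(N)$ can mislead $Y$ at positions up to $N$.

Clause 1 rules from stage $k$ mislead in way (II) only at $L_k+1$. Suppose one of them, with period $r\leq k$, misleads $Y$ at $n$ in way (I). Then $Y[k+1,n-1]$ has period $r$ and $Y(n)\neq Y(n-r)$. So $n$ is the least $i>k+r$ with $Y(i)\neq Y(i-r)$. Thus clause 1 accounts for at most $k+1$ positions at stage $k$, and for at most $2g(N)^2$ in all.

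If a clause 2 rule misleads $Y$ in way (I), the position is determined by the index $e$ and the offset $p$. Both are less than $g(N)$, so there are at most $g(N)^2$ such positions. If it misleads $Y$ in way (II), then $Y(2)Y(3)\ldots$ begins with the string $z$ of the marker used. By Proposition 7(c) this can be true of only finitely many markers, and hence of only finitely many rules.

So $A(Y,N)\leq3g(N)^2+C_Y$ for some constant $C_Y$. Proposition 4 now gives a computable mixing prior, silent only finitely often on each computable sequence, with
$$E(S,N)\leq6g(N)^2+2g(N)+1+C_S+C_{S^*}.$$
For large $N$ this is at most $g(N)^3\leq h(N)$. □

**Remark 2.** No computable universal weak learner, stationary or not, satisfies the conclusion of Proposition 8 for all orders at once. Since it weakly learns each $\sigma0^\omega$, every string has an extension on which it makes a prediction. By repeatedly finding and contradicting such predictions, we compute a sequence together with an infinite decidable set of positions at which mistakes occur.

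[4] Forks are usually called right special factors. Counting them by differences of the number of substrings is a standard technique; see Cassaigne (1997).

[5] The idea comes from the marker lemmas of Krieger (1982) and of Slaman and Steel (1988). We need a version that is effective and that tolerates machines that fail to halt.

## 7. The Final Reckoning

| | Computable priors | Computable stationary priors |
|---|---|---|
| Can learn a class that is not effectively meagre | Yes | No |
| Can be a universal weak learner | Yes | Yes, even if mixing |
| Eventual bound on such a learner's mistakes on each sequence | $h(n)$ attainable | $h(n)$ attainable |
| Such a learner's worst-case mistakes on $n$ bits | $h(n)$ attainable | $\Omega(\log\log n)$ necessary; $h(n)\log\log n$ attainable |

Table 1: The cost of stationarity. Here $h$ is any order chosen in advance.

Two questions remain open. We have not determined whether the factor $h$ can be removed from Proposition 6. And Proposition 2 gives only a necessary condition for a class to be learned by a computable stationary prior.

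Stationarity forces a Bayesian's predictions about one data set to have consequences for her predictions about others. Those consequences put some classes beyond the reach of eventually flawless prediction. They also mean that an agent who weakly learns every computable sequence must make at least about $\log\log n$ mistakes on some data set of size $n$. But she has enough control over where the consequences fall that, on each individual computable stream, her mistakes can accumulate as slowly as those of any computable universal weak learner.

## References

Belot, G. (forthcoming) "Mechanical Turkeys." *Journal of Philosophical Logic*.

Cassaigne, J. (1997) "Complexité et facteurs spéciaux." *Bulletin of the Belgian Mathematical Society* 4 67–88.

Diaconis, P. and B. Skyrms (2018) *Ten Great Ideas about Chance*. Princeton NJ: Princeton University Press.

Fortnow, L., R. Freivalds, W. Gasarch, M. Kummer, S. Kurtz, C. Smith, and F. Stephan (1998) "On the Relative Sizes of Learnable Sets." *Theoretical Computer Science* 197 139–156.

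Györfi, L., G. Lugosi, and G. Morvai (1999) "A Simple Randomized Algorithm for Sequential Prediction of Ergodic Time Series." *IEEE Transactions on Information Theory* 45 2642–2650.

Krieger, W. (1982) "On the Subsystems of Topological Markov Chains." *Ergodic Theory and Dynamical Systems* 2 195–202.

Leshem, A. (2026) "Universal Individual-Sequence Prediction with a Primitive-Recursive Superpredictor." arXiv:2607.25712.

Podnieks, K. (1975) "Comparing Various Concepts of Function Prediction. II." *Scientific Proceedings of Latvia State University* 233 35–44. In Russian.

Putnam, H. (1963) *Probability and Confirmation*. Washington DC: US Information Agency.

Ryabko, B. (1988) "Prediction of Random Sequences and Universal Coding." *Problems of Information Transmission* 24 87–96.

Ryabko, D. and B. Ryabko (2015) "Predicting the Outcomes of Every Process for which an Asymptotically Accurate Stationary Predictor Exists is Impossible." arXiv:1509.07776.

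Schmidhuber, J. (2002) "The Speed Prior: A New Simplicity Measure Yielding Near-Optimal Computable Predictions." In *Computational Learning Theory (COLT 2002)*. Berlin: Springer 216–228.

Slaman, T. and J. Steel (1988) "Definable Functions on Degrees." In *Cabal Seminar 81–85*. Berlin: Springer 37–55.
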